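# COBYLA can fail on convex problems: stable counterexamples and a provably convergent repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's COBYLA has been a standard solver for derivative-free optimization with nonlinear constraints since 1994, but it has no convergence theorem. We show that the natural theorem is false, even for convex quadratic data. On an explicit quadratic program in two variables, COBYLA converges to a feasible point that is not critical. On an open set of problems, starting points and initial radii, it converges to an infeasible point. This set contains problems that minimize a strictly convex quadratic over an ellipse. Without constraints, COBYLA can run forever at a positive distance from the minimizer of a quadratic whose condition number is arbitrarily close to one. We then give two safeguards that restore convergence, with $O(\varepsilon^{-2}\log\varepsilon^{-1})$ evaluations for accuracy $\varepsilon$.

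## 1. Introduction

When a design is assessed by a simulation code, its cost and its requirements are often known only through function values. The resulting task is

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,r, \tag{1.1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are smooth and no derivatives are available. One of the best known methods for (1.1) is COBYLA [10]. It interpolates all functions linearly on a simplex, solves the linearized problem in a trust region, and compares points by a penalty function.

Many later model-based methods have a convergence theory; see [3, 6]. For unconstrained problems, Powell [11] proved convergence of a family of interpolation methods with different rules, and Chaudhry and Scheinberg [2] gave complexity bounds for methods in his style. For black-box constraints, Augustin and Marzouk [1] proposed NOWPAC. In reviewing COBYLA, which is the closest competitor in their experiments, they point out that its convergence had not been proved. We know of no later proof or counterexample.

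For several other methods the question has been answered negatively. The closest precedent is McKinnon's example [7] for the Nelder–Mead method, in which a specially chosen simplex contracts to a non-critical point of a strictly convex function. Powell [9] showed that coordinate search can cycle along the edges of a cube. Our first and third constructions borrow these two patterns. Scheinberg and Toint [12] showed that interpolation methods can fail when geometry control is omitted. Related results concern interior point methods [13], the BFGS method [8], and probabilistic direct search [4]. In our examples COBYLA keeps its geometry control, its standard parameters and its standard initial simplex.

We obtain three negative results and one positive result.

- COBYLA can converge to a feasible non-critical point of a strictly convex quadratic program with two variables and one bound (Theorem 3.1).
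- Its failure can be stable. On a nonempty open set of data $(f,c,x_0,\rho_0)$, with the $C^2$ topology on the functions, it converges to an infeasible point that is stationary for neither the objective nor the violation (Theorem 3.2). This also rules out a convergence theorem for generic problems, or for almost all starting points.
- Constraints are not needed for failure. In every dimension $n\ge6$, COBYLA can fail on an arbitrarily well-conditioned quadratic (Theorem 3.3).
- Two safeguards give convergence to first-order critical points with an evaluation bound (Theorem 4.3).

Section 2 states the algorithm, Section 3 contains the counterexamples, and Section 4 treats convergence. Section 5 concludes, and the appendix proves an auxiliary lemma.

## 2. The algorithm COBYLA

We state the method of [10] and of Powell's original Fortran 77 code, with the constraint signs of (1.1). All our results concern Algorithm 1 below, in exact arithmetic. Later implementations that alter its rules, such as those in NLopt and PRIMA, are not covered.

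### 2.1. Preliminaries

The constraint violation and the merit function are

$$v(x)=\max\{0,c_1(x),\dots,c_r(x)\},\qquad \Phi=f+\mu v .$$

The method stores a radius $\rho$, a penalty parameter $\mu\ge0$, and a simplex. One vertex $x$ is the *center*, and the others are $x^1,\dots,x^n$. A point $y$ is *better* if $\Phi(y)<\Phi(x)$. The affine interpolants on the simplex are $\hat f$ and $\hat c_i$, and $\hat v,\hat\Phi$ are formed from them.

Let $\eta_j=\|x^j-x\|$, and let $\sigma_j$ be the distance from $x^j$ to the hyperplane through the remaining vertices. The simplex is *acceptable* if

$$\eta_j\le 2.1\rho\quad\text{and}\quad\sigma_j\ge\rho/4,\qquad j=1,\dots,n .$$

Write a step as $d=\sum_j t_j(x^j-x)$. Replacing $x^j$ by $x+d$ multiplies the volume of the simplex by $|t_j|$. We call $x^j$ *eligible* if $|t_j|\ge1$ or $|t_j|\sigma_j\ge\rho/4$.

### 2.2. The algorithm

**Algorithm 1 (COBYLA).** The input is $x_0$ and $\rho_0>0$. A flag requests a geometry step. It is lowered by every evaluation and by every reduction of $\rho$.

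**STEP 0: Initialization.** Set $x=x_0$, $\rho=\rho_0$, $\mu=0$. For $j=1,\dots,n$, evaluate at $x+\rho e_j$, and move $x$ there if $f$ is smaller. These points and $x_0$ form the simplex.

**STEP 1: Center.** If some vertex is better, make a vertex with least $\Phi$ the center. Go to STEP 2 if the flag is raised and the simplex is not acceptable. Otherwise go to STEP 3.

**STEP 2: Geometry step.** If $\max_j\eta_j>2.1\rho$, choose $j$ with largest $\eta_j$. Otherwise choose $j$ with smallest $\sigma_j$. Let $\nu$ be a unit normal of the face opposite $x^j$. Replace $x^j$ by $x\pm\rho\nu/2$, with the sign that gives the smaller $\hat\Phi$. Evaluate there and go to STEP 1.

**STEP 3: Trial step.** Among the minimizers of $\hat v(x+d)$ over $\|d\|\le\rho$, choose one that minimizes $\hat f(x+d)$. If $\|d\|<\rho/2$, go to STEP 6.

**STEP 4: Penalty.** Let $\Delta=v(x)-\hat v(x+d)$. Put $\bar\mu=\nabla\hat f^Td/\Delta$ if $\Delta>0$, and $\bar\mu=0$ otherwise. If $\mu<\frac32\bar\mu$, set $\mu=2\bar\mu$. If this makes some vertex better, go to STEP 1.

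**STEP 5: Exchange.** Evaluate at $x+d$ and put

$$\mathrm{ared}=\Phi(x)-\Phi(x+d),\qquad \mathrm{pred}=\Phi(x)-\hat\Phi(x+d).$$

Let $\bar x=x+d$ if this point is better, and $\bar x=x$ otherwise.

- If some eligible vertex is farther than $1.1\rho$ from $\bar x$, replace the farthest such vertex by $x+d$.
- Otherwise replace a vertex with largest $|t_j|$, provided that $x+d$ is better or $|t_j|>1$.

The step is *successful* if $x+d$ is better and $\mathrm{ared}\ge0.1\,\mathrm{pred}$. In that case go to STEP 1.

**STEP 6: Radius.** If the simplex used in STEP 3 was not acceptable, raise the flag. Otherwise halve $\rho$ and reset

$$\mu\leftarrow\min\left\{\mu,\ \frac{f^{\max}-f^{\min}}{\min_{i\in I}\big(c_i^{\max}+\max\{0,-c_i^{\min}\}\big)}\right\},\qquad I=\{i:c_i^{\max}>\tfrac12c_i^{\min}\}. \tag{2.1}$$

The extrema are taken over the current vertices, and $\mu\leftarrow0$ if $I$ is empty. Go to STEP 1.

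When $\mu=0$ and two compared values of $f$ coincide, the code compares values of $v$ instead. This never occurs in our examples.

The iterations that share one radius form a *stage*. As in [1], we omit the stopping test in order to study the limit. A final radius $2^{-k}\rho_0$ would simply end the run after the corresponding stage.

We use the following observation repeatedly.

**(E)** If $x+d$ is better and $d$ is parallel, or sufficiently close to parallel, to an edge $x^j-x$, then STEP 5 replaces $x^j$. Indeed, no other vertex is eligible, and $|t_j|$ is the largest coefficient.

## 3. Failure of convergence

### 3.1. A feasible limit that is not critical

**Theorem 3.1.** *Apply Algorithm 1 with $x_0=(3,\frac12)$ and $\rho_0=1$ to*

$$\min\ (5x_1-17x_2)^2+(x_2+20)^2\quad\text{s.t.}\quad x_1\le0 .$$

*Then $\rho\to0$ and the evaluated points converge to the origin. The origin is feasible and not critical, with $f=400$ and $\nabla f=(0,40)$. The solution is $(-68,-20)$, with $f=0$.*

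*Proof.* We write all points in units of the current radius. The first term of $f$, divided by $\rho^2$, takes these values:

| point | $(1,\frac12)$ | $(2,\frac12)$ | $(3,\frac12)$ | $(4,\frac12)$ | $(3,1)$ | $(4,1)$ | $(6,1)$ | $(3,\frac32)$ | $(6,2)$ | $(6,3)$ |
|---|---|---|---|---|---|---|---|---|---|---|
| value | 12.25 | 2.25 | 42.25 | 132.25 | 4 | 9 | 169 | 110.25 | 16 | 441 |

We claim that the run visits row 1 below and then repeats rows 2–4. Here $s=3$ on the first passage and $s=2$ afterwards.

| row | center | other vertices | pred$/\rho^2$ | ared$/\rho^2$ |
|---|---|---|---|---|
| 1 | $(3,\frac12)$ | $(4,\frac12),\ (3,\frac32)$ | 90 | 40 |
| 2 | $(2,\frac12)$ | $(3,\frac12),\ (3,\frac s2)$ | 40 | −10 |
| 3 | $(4,1)$ | $(6,1),\ (6,s)$ | 80 | 5 |
| 4 | $(3,\frac12)$ | $(3,1),\ (4,1)$ | 5 | 40 |

The constraint model is exact and every center has $x_1\ge2\rho$, so $d=-\rho e_1$ in each row. Each simplex has a horizontal edge, which determines $\nabla\hat f^Td$. This number is negative in every row. Hence $\mu$ stays zero and the reductions are as listed. It remains to check the transitions.

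STEP 0 does not move the center, so it produces row 1. There the step is successful and replaces $(4,\frac12)$ by (E). This gives row 2.

In row 2 the trial point is not better, and $(t_1,t_2)=(-1,0)$. The only eligible vertex is at distance $\rho$, and no $|t_j|$ exceeds 1. The simplex therefore stays unchanged. It is acceptable, so $\rho$ is halved. Doubling the coordinates gives row 3.

In row 3 the trial point $(3,1)$ is better and replaces $(6,1)$. The step is unsuccessful because $5<8$. The simplex is not acceptable because $\|(2,s-1)\|\ge\sqrt5>2.1$. The center thus moves to $(3,1)$, and a geometry step removes $(6,s)$. At that moment

$$\partial_2\hat f=40+(s+1)\rho+\frac{(30-17s)^2-19}{s-1}\,\rho>0,$$

so the new vertex is $(3,\frac12)$. Moving there changes $f$ by $\rho(37.5\rho-20)$, which is negative since $\rho\le\frac12$. This gives row 4.

In row 4 the step is successful and both vertices are eligible. The farther one from the trial point is $(4,1)$. Replacing it gives row 2 with $s=2$.

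Each cycle halves $\rho$, and all points lie within $7\rho$ of the origin. ∎

### 3.2. Failure on an open set of problems

Theorem 3.1 uses a particular starting point, and it uses the strictness of the test $|t_j|>1$. The next example depends on no such coincidence.

In both examples $\nabla f\perp\nabla c$ at the limit. Near such a point a step toward feasibility changes $f$ only to second order, so STEP 4 has no reason to make $\mu$ larger than $O(\rho)$. We now arrange that the algorithm steers itself onto the curve $\nabla f^T\nabla c=0$.

Consider the positive definite forms

$$F(x)=45x_1^2+186x_1x_2+200x_2^2,\qquad K(x)=22x_1^2+90x_1x_2+93x_2^2,$$

and, for small $\gamma>0$, the strictly convex quadratics

$$f_\gamma(x)=-x_2+F(x)+\tfrac12\gamma^2x_1^2,\qquad c_\gamma(x)=\frac1{98.5-\gamma}+x_1+K(x).$$

Since $c_\gamma(-2,1)<0$, the set $\{c_\gamma\le0\}$ is an ellipse with nonempty interior.

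**Theorem 3.2.** *For every sufficiently small $\gamma>0$ there is a $\delta>0$ with the following property. Let $f,c\in C^2(\mathbb R^2)$ differ from $f_\gamma,c_\gamma$ by less than $\delta$ in the $C^2$ norm on the unit disc. Let $\|x_0\|<\delta$ and $0<\rho_0<\delta$, and suppose that*

$$f(x_0+\rho_0e_1)>f(x_0),\qquad\left|\frac{\nabla f(x_0)^T\nabla c(x_0)}{\rho_0}-\gamma\right|<\gamma^2 . \tag{3.1}$$

*Then $\rho\to0$ in Algorithm 1, and the evaluated points converge to a point $x^\ast$ with*

$$c(x^\ast)>\tfrac1{100},\qquad\|\nabla f(x^\ast)\|>\tfrac12,\qquad\|\nabla c(x^\ast)\|>\tfrac12 .$$

The hypotheses define an open set of data. For small $\rho_0$ it contains $f=f_\gamma+\gamma\rho_0x_1$, $c=c_\gamma$, $x_0=0$. In particular, the failing data have positive Lebesgue measure among strictly convex, strictly feasible problems with quadratic $f$ and $c$.

*Proof.* The constants in $O(\cdot)$ are absolute. We choose $\delta$ after $\gamma$, so that every error that vanishes with $\delta$ is $O(\gamma^2)$. Write the vertices as $x$, $x+\rho a$, $x+\rho b$, and put

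$$m=\mu/\rho,\qquad z=\nabla f(x)^T\nabla c(x)/\rho .$$

We prove by induction that all points lie within $\sqrt\delta$ of the origin, that $0<z<3\gamma$, and that the run follows the table in Part 2.

*Part 1: expansions.* On the simplices of the table, $\nabla\hat c=\nabla c(x)+O(\rho)$. Also $c(x)$ is much larger than $\rho$. Hence

$$d=-\rho\,\nabla\hat c/\|\nabla\hat c\|=\rho\,(-e_1+O(\gamma^2)).$$

The error in this direction vanishes with $\delta$, uniformly over all shapes near those of the table. Every edge is a sum of boundedly many recent steps. The errors in $a$ and $b$ therefore remain $O(\gamma^2)$ and do not accumulate.

Let $E_F$ be the vector with $E_F^Ta=F(a)$ and $E_F^Tb=F(b)$, and define $E_K$ likewise. Taylor's theorem gives

$$\nabla\hat f=\nabla f(x)+\rho\,(E_F+O(\gamma^2)),\qquad\nabla\hat c=\nabla c(x)+\rho\,(E_K+O(\gamma^2)).$$

Put $h=e_1^TE_F$ and $k=-e_2^TE_K$. Since $\nabla f=-e_2+O(\gamma^2)$ and $\nabla c=e_1+O(\gamma^2)$, we obtain, with errors $O(\gamma^2)$,

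$$\frac{\bar\mu}{\rho}=-(z+h+k),\qquad\frac{\mathrm{pred}}{\rho^2}=m+z+h+k,\qquad\frac{\mathrm{ared}}{\rho^2}=m+z+k-45 . \tag{3.2}$$

Only two kinds of simplex occur:

$$\begin{aligned}a=(p,-q),\ b=(\ell,0):&\qquad h=45\ell,\qquad k=22p(p-\ell)/q-90p+93q,\\ a=(0,-q),\ b=(1,-q):&\qquad h=45-186q,\qquad k=93q .\end{aligned}$$

*Part 2: the transitions.* In the following table, $m$ is the value after STEP 4. The entries for $m$, pred and ared have errors $O(\gamma)$.

| row | $a$ | $b$ | $h$ | $k$ | $m$ | pred$/\rho^2$ | ared$/\rho^2$ | next row |
|---|---|---|---|---|---|---|---|---|
| 1 | $(0,-1)$ | $(1,-1)$ | −141 | 93 | 96 | 48 | 144 | 2 |
| 2 | $(1,-1)$ | $(1,0)$ | 45 | 3 | 96 | 144 | 54 | 3 |
| 3 | $(2,-1)$ | $(1,0)$ | 45 | −43 | 96 | 98 | 8 | 4 |
| 4 | $(0,-\frac12)$ | $(1,-\frac12)$ | −48 | 46.5 | 96 or 98.5 | $m-1.5$ | $m+1.5$ | 5 |
| 5 | $(1,-\frac12)$ | $(1,0)$ | 45 | −43.5 | 96 or 98.5 | $m+1.5$ | $m-88.5$ | 6 or 7 |
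| 6 | $(2,-\frac12)$ | $(1,0)$ | 45 | −45.5 | 98.5 | 98 | 8 | 4 |
| 7 | $(2,-1)$ | $(-2,0)$ | −90 | 89 | 98.5 | 97.5 | 142.5 | 8 |
| 8 | $(3,-1)$ | $(1,0)$ | 45 | −45 | 98.5 | 98.5 | 8.5 | 4 |

By (3.1), STEP 0 moves the center only along $e_2$, which gives row 1. There STEP 4 raises $m$ from 0 to $96+O(\gamma)$. No vertex becomes better: at the other vertices $f$ is larger by about $\rho$, while the penalty terms differ by $O(\rho^2)$. In all other rows $\bar\mu/\rho<2$, so STEP 4 changes nothing.

In every row the trial point is better and replaces $x+\rho b$. In rows 1 and 4 this holds because both vertices are eligible and $x+\rho b$ is the farther one. In the other rows it follows from (E).

The steps in rows 1, 2, 4 and 7 are successful. Moving the center by $-\rho e_1$ gives the next row.

The steps in rows 3, 6 and 8 are unsuccessful, and their simplices are not acceptable. In rows 3 and 8 we have $\|a\|>2.1$. In row 6 the height of the vertex $b$ is $1/\sqrt{17}<1/4$. After the center moves, $\|a\|>3$ and $b=(1,0)$, so a geometry step removes $x+\rho a$. This step is $\rho(\frac12e_2+O(\gamma^2))$, because $\partial_2\hat\Phi$ is close to $-1$. It lowers $\Phi$ by about $\rho/2$ and leads to row 4.

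The simplex in row 5 is acceptable. A successful step leads to row 6. An unsuccessful step halves the radius. In that case the range of $f$ on the updated simplex is $\frac\rho2(1+O(\gamma^2))$, where $\rho$ is the old radius. The denominator in (2.1) is $c^{\max}$. With respect to the new radius, the reset thus gives

$$m=98.5-\gamma+O(\gamma^2). \tag{3.3}$$

With the reduced penalty parameter,

$$\Phi(x+d)-\Phi(x)=(88.5-49.25+O(\gamma))\rho^2>0 .$$

The old center is therefore kept, and doubling the coordinates gives row 7.

*Part 3: the feedback.* It remains to control $z$. Near the origin,

$$\nabla(\nabla f^T\nabla c)=\nabla^2f\,\nabla c+\nabla^2c\,\nabla f$$

equals $(90+\gamma^2,186)-(90,186)=(\gamma^2,0)$, up to an error that vanishes with $\delta$. Each move of the center thus changes $z$ by $O(\gamma^2)$. One circuit $5\to6\to4\to5$ moves the center by about $\rho(-3,\frac12)$, so it lowers $z$ by an amount between $2\gamma^2$ and $4\gamma^2$. Halving the radius doubles $z$.

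In the first stage $m=96+O(\gamma)$, and the step in row 5 is unsuccessful because $7.5<9.75$. By (3.1), this stage ends with $z=\gamma+O(\gamma^2)$.

Suppose that a stage ends with $z=\gamma+O(\gamma^2)$. The next stage first reaches row 5 with $z=2\gamma+O(\gamma^2)$. In that row, (3.2) and (3.3) give

$$(\mathrm{ared}-0.1\,\mathrm{pred})/\rho^2=0.9\,(z-\gamma)+O(\gamma^2). \tag{3.4}$$

The first visit is therefore successful, and the run repeats the circuit until a step in row 5 fails. By (3.4), this happens within $1/\gamma$ circuits. At the failing visit $z\le\gamma+O(\gamma^2)$, and at the preceding visit $z\ge\gamma-O(\gamma^2)$. The stage again ends with $z=\gamma+O(\gamma^2)$, with a constant that does not depend on earlier stages. In particular, $0<z<3\gamma$ throughout.

Each stage has $O(1/\gamma)$ evaluations. All points consequently lie within $O(\rho_0/\gamma)$ of $x_0$, which closes the induction for small $\delta$. The same estimate, applied from any later stage, shows that the points converge. The limit is within $\sqrt\delta$ of the origin, and the three inequalities follow. ∎

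### 3.3. Failure without constraints

**Theorem 3.3.** *Let $n\ge6$ and $\delta>0$. There are a positive definite matrix $Q$ with $\|Q-I\|<\delta$ and a point $x_0$ with the following property. Algorithm 1, applied with $\rho_0=1$ to the unconstrained minimization of $x^TQx$, never reduces its radius, and every evaluated point has norm at least $\sqrt n/2-\delta$.*

*Proof.* Define an orthogonal matrix $M$ by $Me_j=e_{j+1}$ for $j<n$ and $Me_n=-e_1$. Put

$$u_k=M^ke_1,\qquad p_k=-\tfrac12(u_k+\dots+u_{k+n-1}),\qquad f(x)=\|x\|^2-\omega\,x^TMx,$$

with $\omega\ge0$ small. The points $p_k$ form a cycle of $2n$ vertices of the cube $[-\frac12,\frac12]^n$, and $p_{k+1}-p_k=u_k$. Since $f(Mx)=f(x)$, they all have the same function value.

We seek centers $x_k$ close to $p_k$, $k\ge1$, with strictly decreasing values. Write

$$d_k=x_{k+1}-x_k,\qquad D_k=f(x_k)-f(x_{k+1}).$$

*Part 1: the initial simplex.* Let $(a,b)$ be an orthonormal basis, close to $(e_1,e_n)$, of the orthogonal complement of $d_1,\dots,d_{n-2}$. Put

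$$y_1=x_1-b,\quad y_0=y_1-a,\quad D_a=f(y_0)-f(y_1),\quad D_b=f(y_1)-f(x_1).$$

The basis has one free angle, which we fix by requiring

$$D_a\,b^Td_{n-1}-D_b\,a^Td_{n-1}=0. \tag{3.5}$$

To see that this is possible, let $x_k=p_k$ for all $k$, and take

$$a=\cos\phi\,e_1+\sin\phi\,e_n,\qquad b=-\sin\phi\,e_1+\cos\phi\,e_n .$$

For $\omega=0$ we have $D_a=1-\cos\phi+\sin\phi$ and $D_b=1+\cos\phi+\sin\phi$. For $\phi=0$ we have $D_a=\omega$. To first order, the left side of (3.5) is therefore $\omega-\phi$.

By the implicit function theorem, $(a,b)$ is a smooth function of $\omega,x_1,\dots,x_n$. At $x_k=p_k$ it satisfies $\phi=\omega+O(\omega^2)$ and $D_a=D_b\tan\phi$. Thus $D_a>0$ for small $\omega>0$, provided that the $x_k$ are close enough to the $p_k$.

*Part 2: equations for the centers.* Set $\kappa_k=0$ for $k\le n-2$, and $\kappa_{n-1}=b^Td_{n-1}/D_b$.

For $k\ge n$, let $\nu_k$ be the unit normal to $d_{k-n+1},\dots,d_{k-1}$ that is close to $-u_k$, and put $w_k=x_k+\nu_k/2$. Let $g_k$ be the gradient of the affine interpolant of $f$ at $x_{k-n+1},\dots,x_k,w_k$. Set $\kappa_k=1/\|g_k\|$.

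When $\omega=0$ and $x_k=p_k$ for all $k$, we have

$$\kappa_{n-1}=\tfrac12,\qquad f(w_k)-f(x_k)=\tfrac34,\quad g_k=-\tfrac32u_k,\quad\kappa_k=\tfrac23\quad(k\ge n). \tag{3.6}$$

Consider the system

$$\|d_l\|=1,\qquad d_k^Td_l=\kappa_kD_l\quad(l<k<l+n),\qquad l=1,2,\dots \tag{3.7}$$

Fix a small $\omega>0$. By Lemma A.1 there are $\lambda\in(0,1)$ and $C$ such that, for every small $\varepsilon>0$, this system has a solution with

$$\|x_k-p_k\|\le C\varepsilon\lambda^k,\qquad C^{-1}\varepsilon\lambda^k\le D_k\le C\varepsilon\lambda^k . \tag{3.8}$$

By (3.7), the vectors $a,b,d_1,\dots,d_{n-2}$ are orthonormal. Take them, in this order, as the coordinate directions, and start at $x_0=y_0$. In these coordinates $f$ is a quadratic form with $\|Q-I\|\le\omega$. We check that the algorithm follows the solution.

*Part 3: the first steps.* Every move in STEP 0 lowers $f$. The initial simplex is thus $y_0,y_1,x_1,\dots,x_{n-1}$, and it is not acceptable. By (3.5) and (3.7), its model gradient is $-d_{n-1}/\kappa_{n-1}$. The trial point is therefore $x_n$. It is better, but the step is unsuccessful, since pred is close to 2 and $\mathrm{ared}=D_{n-1}$ is small.

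Because $d_{n-1}$ is close to $x_1-y_1$, the eligible vertices are $x_1$ and $y_1$. Their squared distances from $x_n$ are close to $n-1$ and $n+2$. So $y_1$ is replaced, and $x_n$ becomes the center.

A geometry step now removes the farthest vertex $y_0$. The model is nearly constant on the opposite face and is larger by about 2 at $y_0$. The step thus points away from $y_0$, and the new vertex is $w_n$.

*Part 4: the cycle.* Suppose that a geometry step has produced the simplex $x_{k-n+1},\dots,x_k,w_k$. By (3.6) and (3.8), the center is $x_k$.

By (3.7), the unit vectors $d_k$ and $-\kappa_kg_k$ have equal inner products with the $n-1$ preceding edges. Both are close to $u_k$, so they coincide. The trial point is thus $x_{k+1}$. It is better and replaces $w_k$ by (E).

The step is unsuccessful, since pred is close to $\frac32$. The simplex was not acceptable, since $\|x_k-x_{k-n+1}\|$ is close to $\sqrt{n-1}\ge\sqrt5>2.1$. Hence the radius is kept, the center moves to $x_{k+1}$, and a geometry step removes the farthest vertex $x_{k-n+1}$.

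To find the sign of this step, write $\nu_{k+1}=\sum_{l=k-n+1}^k\alpha_ld_l$. The first coefficient is $1+O(\varepsilon)$, and the others are $O(\varepsilon)$. By (3.8),

$$\nabla\hat f^T\nu_{k+1}=-\sum_l\alpha_lD_l<0$$

for small $\varepsilon$, uniformly in $k$. The new vertex is $w_{k+1}$, which completes the induction.

The evaluated points are $y_0$, $y_1$, the $x_k$ and the $w_k$. The bound on their norms follows by taking $\omega$, and then $\varepsilon$, small. ∎

## 4. Convergence to first-order critical points

### 4.1. The safeguards

Fix $\mu_{\min}>0$ and $\tau>0$. *Safeguarded COBYLA* is Algorithm 1 with two changes.

**(S1)** The penalty parameter starts at $\mu_{\min}$ and is never reset below this value. STEP 4 increases it only when the simplex is acceptable.

**(S2)** In STEPS 1, 4 and 5, a point $y$ counts as better only if $\Phi(y)\le\Phi(x)-\tau\mu\rho^2$.

The sufficient decrease test (S2) is familiar from direct search [5]. The analysis also uses standard arguments for exact penalty trust region methods [14], and the volume argument for improving interpolation sets [3, Ch. 6].

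**Assumption 4.1.**

(a) The functions $f,c_i$ have locally Lipschitz gradients, and the centers lie in a compact set $\Omega$.

(b) For each $x\in\Omega$ there is a vector $w$ with $\nabla c_i(x)^Tw<0$ for all $i$ with $c_i(x)=v(x)$.

At feasible points, (b) is the Mangasarian–Fromovitz condition. At infeasible points it excludes stationarity of $v$. It holds everywhere for convex constraints with a strictly feasible point. In particular, the quadratic examples of Section 3 satisfy Assumption 4.1.

### 4.2. The criticality measure

We measure criticality by the residual of the Karush–Kuhn–Tucker (KKT) conditions,

$$\chi(x)=v(x)+\inf_{\lambda\ge0}\Big(\big\|\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\big\|+\sum_i\lambda_i|c_i(x)|\Big).$$

The next lemma holds with or without the safeguards.

**Lemma 4.2.** *Under Assumption 4.1 there are $\rho_\ast>0$ and $C$, depending only on the problem, $\Omega$ and $\tau$, such that the following holds whenever STEP 3 uses an acceptable simplex with $\rho\le\rho_\ast$.*

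*(a) $\bar\mu\le C$.*

*(b) If the iteration halves the radius, and $\mu>0$ is the penalty parameter before the reset, then*

$$\chi(x)\le C(\mu+\mu^{-1})\rho .$$

*Proof.* The Lagrange function of $x^j$ has a gradient of norm $1/\sigma_j$. On an acceptable simplex, the model gradients therefore have errors $O(\rho)$, and the model values in the trust region have errors $O(\rho^2)$. Let $G$ bound the model gradients.

By compactness there is a $\theta>0$ such that each $x\in\Omega$ has a unit vector $w$ with $\nabla c_i(x)^Tw\le-2\theta$ for all $i$ in

$$J=\{i:c_i(x)\ge v(x)-2\theta\}.$$

For small $\rho_\ast$ it follows that $\nabla\hat c_i^Tw\le-\theta$ for $i\in J$, and that

$$\hat c_i(x+tw)\le v(x)-\theta t\qquad\text{for all }i\text{ and }0\le t\le\rho . \tag{4.1}$$

Hence $\Delta\ge\min\{v(x),\theta\rho\}$.

(a) If $v(x)\le\theta\rho$, the step $v(x)w/\theta$ satisfies the model constraints. Then $\Delta=v(x)$ and $\nabla\hat f^Td\le G\Delta/\theta$. Otherwise $\nabla\hat f^Td\le G\rho\le G\Delta/\theta$. In both cases $\bar\mu\le G/\theta$.

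(b) Suppose first that $\|d\|<\rho/2$. For small $\rho_\ast$, every constraint that attains $\hat v(x+d)$ belongs to $J$. Thus $\hat v(x+d)=0$, since otherwise a further move along $w$ would lower it. This gives $v(x)\le G\rho$.

The trust region constraint is inactive, so there are multipliers $\lambda\ge0$ with $\nabla\hat f+\sum\lambda_i\nabla\hat c_i=0$. They are supported on indices $i\in J$ with $|c_i(x)|\le G\rho$. Taking the inner product with $w$ gives $\sum\lambda_i\le G/\theta$. Therefore $\chi(x)=O(\rho)$.

Suppose now that the step was evaluated and was unsuccessful. Then $\mathrm{ared}<0.1\,\mathrm{pred}$ or $\mathrm{ared}\le\tau\mu\rho^2$. Since $|\mathrm{ared}-\mathrm{pred}|=O((1+\mu)\rho^2)$, both cases give

$$\mathrm{pred}\le C(1+\mu)\rho^2. \tag{4.2}$$

STEP 4 ensures that $\mathrm{pred}\ge\mu\Delta/3$, so $\Delta\le C(1+\mu^{-1})\rho^2$. As $\chi$ is bounded on $\Omega$, we may assume that $(\mu+\mu^{-1})\rho$ is so small that $\Delta\le\theta\rho/2$. Then

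$$v(x)=\Delta\le C(1+\mu^{-1})\rho^2. \tag{4.3}$$

By (4.1), $\hat c_i(x+\rho w)\le-\theta\rho/2$ for all $i$. Convex duality now gives $\lambda\ge0$ with

$$\nabla\hat f^Td=\min_{\|s\|\le\rho}\Big(\nabla\hat f^Ts+\sum_i\lambda_i\hat c_i(x+s)\Big)=\sum_i\lambda_ic_i(x)-\rho\big\|\nabla\hat f+\sum_i\lambda_i\nabla\hat c_i\big\| .$$

Testing $s=\rho w$ shows that $\sum\lambda_i\le4G/\theta$. Using $-\nabla\hat f^Td\le\mathrm{pred}$ and $|c_i|\le2v-c_i$, we find

$$\rho\big\|\nabla\hat f+\sum_i\lambda_i\nabla\hat c_i\big\|+\sum_i\lambda_i|c_i(x)|\le\mathrm{pred}+\frac{8G}\theta\,v(x).$$

Together with (4.2), (4.3) and the gradient errors, this proves (b). ∎

Under Assumption 4.1, the original method therefore has a KKT cluster point unless one of three things happens:

1. The radius is halved only finitely often.
2. The penalty parameter is $O(\rho)$ at infinitely many halvings.
3. Its reciprocal is $O(\rho)$ at infinitely many halvings.

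Theorem 3.3 realizes the first case, and Theorems 3.1 and 3.2 realize the second. The safeguards exclude all three.

### 4.3. Proof of convergence

**Theorem 4.3.** *Under Assumption 4.1, every stage of safeguarded COBYLA is finite, and $\mu$ remains bounded. Let $x_k$ be the last center of the stage with radius $\rho_k=2^{-k}\rho_0$. Then $\chi(x_k)=O(\rho_k)$, and every cluster point of $\{x_k\}$ is a KKT point of (1.1). A center with $\chi\le\varepsilon$ is reached within $O(\varepsilon^{-2}\log\varepsilon^{-1})$ evaluations.*

*The constants depend on the problem, $\Omega$, $\rho_0$, $\tau$, $\mu_{\min}$ and the supremum of $\mu$.*

*Proof.* Consider

$$\Psi=\frac{f(x)-\min_\Omega f}{\mu}+v(x).$$

By (S1), $\Psi$ lies in a fixed bounded interval. Within a stage, increases of $\mu$ do not increase $\Psi$. By (S2), each change of center lowers it by at least $\tau\rho^2$.

Call a maximal sequence of iterations with the same center and radius a *stretch*. Up to the end of stage $k$, the number of stretches is then $S=O(\rho_k^{-2})$.

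We count the geometry steps next. Call a vertex *far* if it is more than $1.1\rho$ from the center. New vertices are not far, so at most $n$ far vertices are removed in a stretch. At most one better trial point is inserted in a stretch.

Let $R\ge\rho_0$ bound the diameters of all simplices. Each of these at most $(n+1)S$ exchanges multiplies the volume by at least $\rho/(4nR)$. Indeed, the factor is

- $\rho/(2\sigma_j)$ for a geometry step,
- at least $\min\{1,\rho/(4\sigma_j)\}$ when an eligible vertex is replaced, and
- $\max_j|t_j|\ge\|d\|/(nR)$ otherwise.

Every other exchange increases the volume. A geometry step caused by $\sigma_j<\rho/4$ at least doubles it. The volume starts at $\rho_0^n/n!$ and never exceeds $R^n$. The number of geometry steps is therefore $O(S\log(4nR/\rho_k))$.

A pass through STEP 3 with an acceptable simplex ends the stretch. Any other pass either ends the stretch or raises the flag. In the latter case the next iteration is a geometry step or a pass with an acceptable simplex. All stages are thus finite, and $O((k+1)\rho_k^{-2})$ evaluations suffice to complete stage $k$.

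Only finitely many iterations have $\rho>\rho_\ast$. After them, (S1) and Lemma 4.2(a) bound every value to which $\mu$ is increased. So $\mu$ is bounded above and below, and Lemma 4.2(b) gives $\chi(x_k)=O(\rho_k)$. The evaluation bound follows.

Finally, let a subsequence of $\{x_k\}$ converge to $x^\ast$. This point is feasible. Choose multipliers for which the residual in $\chi(x_k)$ tends to zero. The multipliers of constraints inactive at $x^\ast$ tend to zero. The others are bounded, as one sees by taking the inner product with the vector $w$ of Assumption 4.1(b) at $x^\ast$. Passing to a convergent subsequence gives the KKT conditions. ∎

## 5. Conclusions

The original COBYLA method is not globally convergent, even for strictly convex quadratic data. One cause is a penalty parameter that vanishes with the radius, and this failure persists under perturbation of all the data. A second cause is that arbitrarily small reductions can move the center and keep the simplex unacceptable forever. Control of the penalty parameter and a sufficient decrease test remove both.

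Three questions remain open. We do not know whether the unconstrained failure can be made stable. We also do not know whether an unbounded penalty parameter can cause failure under Assumption 4.1, that is, whether the second part of (S1) is necessary. Finally, the logarithm in Theorem 4.3 may be removable.

## Appendix A. An auxiliary lemma

We use the notation of Section 3.3. The last part of the proof is the classical Lyapunov–Perron argument.

**Lemma A.1.** *For every sufficiently small $\omega\ge0$ there are $\lambda\in(0,1)$ and $C$ such that, for all sufficiently small $\varepsilon>0$, system (3.7) has a solution satisfying (3.8).*

*Proof.* Put $\xi_l=M^{-l}(x_l-p_l)$. The sequence $\xi=0$ solves (3.7) for every $\omega$. The $n$ equations with index $l$ are smooth and involve only the $\xi_j$ with $|j-l|\le n$. For $l\ge n-1$ their form does not depend on $l$.

Since $D_l=0$ at $\xi=0$, the factors $\kappa_k$ enter the linearization as constants. The linearized equations with index $l$ thus involve only $\xi_l,\dots,\xi_{l+n}$.

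In Parts 1–3 we study this linearization at $\omega=0$. All identities there are meant to first order in $\xi$.

*Part 1: solving backwards.* Put $s_l=\sum_{l<k<l+n}\kappa_k$. By (3.6), $s_l\ge\frac76$ for all $l\ge1$.

Suppose that only $x_l$ is displaced, by a vector $\zeta$. The equations with index $l$ become

$$\zeta^Tu_l=0,\qquad-\zeta^Tu_k=\kappa_kD_l\quad(l<k<l+n).$$

Then $D_l=2p_l^T\zeta=s_lD_l$, so $D_l=0$ and $\zeta=0$. The equations can therefore be solved for $\xi_l$. With $Z_l=(\xi_l,\dots,\xi_{l+n-1})$ they read

$$Z_l=B_lZ_{l+1},\qquad B_l=B\quad\text{for }l\ge n-1 .$$

*Part 2: a recurrence for the reductions.* For unit steps, $D_l=1-2x_{l+1}^Td_l$ and $D_{l+n}=-1-2x_{l+n}^Td_{l+n}$. Their sum is

$$(x_{l+n}-x_{l+1})^T(d_l-d_{l+n})-(x_{l+1}+x_{l+n})^T(d_l+d_{l+n}).$$

The second product vanishes to first order, because $p_{l+1}+p_{l+n}=u_l$ and both steps have unit length. Hence

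$$D_l+D_{l+n}=\sum_{l<k<l+n}\big(d_k^Td_l-d_k^Td_{l+n}\big). \tag{A.1}$$

Inserting (3.7) gives

$$(s_l-1)D_l=D_{l+n}+\tfrac23\sum_{l<k<l+n}D_k . \tag{A.2}$$

For $l\ge n-1$ the characteristic equation of this recurrence is

$$\lambda^n+\tfrac23\sum_{j=1}^{n-1}\lambda^j=\tfrac23(n-1)-1 . \tag{A.3}$$

It has exactly one positive root $\lambda$, which is simple and lies in $(0,1)$. By the triangle inequality, every other root has strictly larger modulus.

*Part 3: the spectrum of $B$.* Extend the equations with $l\ge n-1$ to all $l\in\mathbb Z$. Temporarily replace $D_l$ on the right of (3.7) by prescribed numbers $E_l$. If $E=0$, any $n$ consecutive steps are orthonormal. Then $d_{l+n}=-d_l$, and $\xi$ has period $2n$.

In particular, a solution of the linearized system with $D\equiv0$ is periodic. The map $\xi\mapsto D$ is thus injective on each generalized eigenspace of $B$ whose eigenvalue has modulus greater than one. By (A.2), the reciprocal of such an eigenvalue is a root of (A.3), with at least the same multiplicity.

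Conversely, prescribe $E_l=\lambda^l$ and seek $\xi_l=\lambda^l\zeta$. This is a square linear system for $\zeta$. It is nonsingular, since its homogeneous solutions must be periodic. The resulting $D_l$ is a constant multiple of $\lambda^l$. Moreover, (A.1) and (A.3) give $D_l+D_{l+n}=\lambda^l+\lambda^{l+n}$. So $D_l=E_l$, and $\xi$ solves the linearized system.

Hence $1/\lambda$ is a simple, strictly dominant eigenvalue of $B$. Continue the corresponding solution backwards from $l=n-1$ to $l=1$, using the matrices $B_l$. By (A.2), all its reductions are positive.

These properties persist for small $\omega$, with a slightly changed $\lambda$. We obtain a solution $\bar\xi$ of the linearized system with $\|\bar\xi_l\|\le C\lambda^l$, whose reductions lie between $C^{-1}\lambda^l$ and $C\lambda^l$. We also have

$$\|B_l\cdots B_{j-1}\|\le C\lambda^{l-j}\qquad(j\ge l). \tag{A.4}$$

*Part 4: the nonlinear system.* Write (3.7) as $Z_l=B_lZ_{l+1}+N_l(\xi)$, where only the first block of $N_l$ is nonzero. Each $N_l$ is smooth, vanishes to second order at $\xi=0$, and depends only on the $\xi_j$ with $|j-l|\le n$. Up to a shift of indices, only finitely many different $N_l$ occur.

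Use the norm $\|e\|_\ast=\sup_l\lambda^{-2l}\|e_l\|$. By (A.4), the formula

$$Z_l=\sum_{j\ge l}B_l\cdots B_{j-1}h_j$$

solves $Z_l=B_lZ_{l+1}+h_l$. The linear map $T$ that sends $h$ to the first blocks of $Z$ is bounded in this norm.

On a ball $\|e\|_\ast\le C'\varepsilon^2$, the map $e\mapsto TN(\varepsilon\bar\xi+e)$ has Lipschitz constant $O(\varepsilon)$. Its value at $e=0$ has norm $O(\varepsilon^2)$. For large $C'$ and small $\varepsilon$ it is therefore a contraction of the ball.

Its fixed point gives a solution $\xi_l=\varepsilon\bar\xi_l+O(\varepsilon^2\lambda^{2l})$ of (3.7). The reductions of this solution differ from $\varepsilon$ times the linearized ones by $O(\varepsilon^2\lambda^{2l})$. This proves (3.8). ∎
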